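# The Cost of Beating a Factor of Two in Minimax-Regret Allocation from Sampled Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A provisioner that divides one resource among $n$ workload managers often knows their monotone utility curves only at sampled points. We determine how well an allocation of minimax regret can be approximated from such samples. If the samples lie on a grid of $M$ steps, a factor of 2 is attainable in time polynomial in $N=n+M$. Every fixed factor strictly between 1 and 2 is attainable in randomized time $N^{O(\log N)}$. Under the randomized Exponential Time Hypothesis, none is attainable in time $N^{(\log N)^{1-\gamma}}$ for any $\gamma>0$, even when every curve is known at every grid point. If the sample points are written in binary, polynomial time with an NP oracle yields a factor of $2+\varepsilon$, while $2-\varepsilon$ is $\Sigma_2^p$-hard. With the oracle, any fixed factor above 1 is attainable in time exponential only in $n$.

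## 1 Introduction

A self-managing computing system must divide its resources among components whose needs it knows only in part. Boutilier, Das, Kephart, Tesauro and Walsh [1] proposed that a *provisioner* ask each *workload manager (WM)* for a few points of its utility curve. The provisioner then chooses an allocation of *minimax regret*: one whose worst-case loss, over all monotone curves through these points, is smallest.

Making this choice is expensive. The algorithm of [1] enumerates combinations of sample points and solves mixed integer programs (MIPs) for them, and it was reported to become prohibitive beyond four WMs and fifteen queries each. Its authors left faster, approximate algorithms to future work. We ask how good such algorithms can be.

For one divisible resource, the answer changes abruptly at a factor of 2. That factor can be reached, or approached when the input is in binary, by solving polynomially many knapsack problems. Polynomially many calls to a MIP solver cannot improve it by a constant unless the polynomial hierarchy collapses.

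Our main result concerns samples on a grid of $M$ steps, as in the experiments of [1]. Knapsack problems are then easy, and we can say how much time it takes to beat 2. With $N=n+M$, every fixed factor strictly between 1 and 2 can be achieved in randomized time $N^{O(\log N)}$. The power of $\log N$ in the exponent cannot be lowered under the randomized Exponential Time Hypothesis (ETH). The lower bound holds even when all grid points have been sampled, so that the only uncertainty is how to interpolate.

Section 2 describes the problem informally and relates it to earlier work. Section 3 gives the model and the factor-2 algorithm. We construct the hard instances in Section 4 and the approximation schemes in Section 5. Section 6 lists some open questions.

## 2 Provisioning from Sampled Utilities

Consecutive samples of a curve delimit a *bin*. Moving a WM from the bottom of a bin into its interior adds nothing to its guaranteed utility. It can still reduce regret, because an adversary who wants to claim the bin's utility gap must now outbid the provisioner there. The provisioner must therefore choose both the bins and the division of the surplus among them.

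Later work made regret computation faster in practice, both for this model [2] and, through constraint generation, for configuration problems [3]. We know of no earlier approximation ratio or hardness result for the model of [1]. That paper states an additive guarantee for an optimistic heuristic, but Section 3.2 shows that the guarantee fails for $n\ge4$.

The closest theory concerns independent intervals for the coefficients of a linear objective. There, optimizing the midpoints gives a factor of 2 [4]. Exact solution is $\Sigma_2^p$-hard for knapsack [5] and many other problems [6], and inapproximability results appear in [7]. These results do not cover sampled curves, whose values are coupled by monotonicity.

The contest over the surplus resembles a Colonel Blotto game in which one player commits first. Behnezhad et al. [8] give polynomial-time approximation schemes for such games with winner-take-all battlefields. We borrow their separation of heavy and light items, although under ETH our problem has no polynomial-time scheme.

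Our reductions use polynomial designs [9], Behrend's convexity device [10], an agreement argument in the style of Feige [11], and the square-root grouping of birthday repetition [12]. The main algorithm uses multiplicative weights [13] and an information bound of the kind used in correlation rounding [14]. Its central step, Lemma 5, builds a witness against one allocation from the witnesses against many others.

## 3 Minimax Regret

### 3.1 The Model

There are $n\ge2$ WMs. We scale the resource so that its total amount $M$ and all sample points are integers. An *allocation* is a real vector $a\ge0$ with $\sum_i a_i\le M$, and we write $a(S)=\sum_{i\in S}a_i$. Each WM $i$ has reported nondecreasing rational values at some sample points, including $0$ and $M$. A function $u_i$ is *feasible* if it is nondecreasing and agrees with these samples.

**Definition.** The regret of $a$ against an allocation $w$, called a *witness*, is the maximum of $\sum_i(u_i(w_i)-u_i(a_i))$ over feasible functions. Its maximum over $w$ is $MR(a)$, and $MMR=\min_a MR(a)$. An algorithm has *ratio* $\alpha$ if it returns an allocation with $MR(a)\le\alpha\, MMR$.

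In the *grid setting* we measure time in terms of $N=n+M$, omitting a factor polynomial in the bit length of the sampled values. In the *binary setting* we measure it in terms of the input length. An NP oracle, queried on instances of polynomial size, models a MIP solver.

Let $\ell_i(x)$ be the value at the last sample point $\le x$, and $h_i(x)$ the value at the first sample point $\ge x$. If $x$ lies in the bin $[\tau,\tau')$, define its *gap* and a *correction* by
$$g_i(x)=u_i(\tau')-u_i(\tau),\qquad c_i(x,y)=g_i(x)\,\mathbf 1[\tau<y\le x].$$
Both are zero for $x=M$. The largest feasible value of $u_i(y)-u_i(x)$ is
$$h_i(y)-\ell_i(x)-c_i(x,y).\tag{1}$$
Indeed, if $\tau<y\le x$, monotonicity makes the maximum zero. Otherwise one feasible function attains both $\ell_i(x)$ and $h_i(y)$.

Put $L(a)=\sum_i\ell_i(a_i)$ and $G(a)=\sum_i g_i(a_i)$. It will be useful to keep the corrections only for a set $F$ of WMs:
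$$\Phi_F(a)=\max_w\Big(\sum_i h_i(w_i)-\sum_{i\in F}c_i(a_i,w_i)\Big),\qquad MR_F=\Phi_F-L.$$
Write $\Phi=\Phi_{[n]}$, and let $H$ be the constant $\Phi_\emptyset$. Then $MR=\Phi-L$ and
$$H-G(a)\le\Phi(a)\le\Phi_F(a)\le H.$$

With or without its correction, the term (1) is nonincreasing in $x$ and nondecreasing in $y$. For integer $x$ it depends on $y$ only through $\lceil y\rceil$. For integer $y$ it depends on $x$ only through $\lfloor x\rfloor$.

Against an integral allocation, a nonintegral witness can therefore be replaced by $(\lfloor w_i\rfloor+1/n)_i$. Evaluating $\Phi_F(a)$ is then a multiple-choice knapsack problem, which we solve by dynamic programming on the grid and by the oracle in binary. Rational allocations are handled by rescaling.

### 3.2 Two Properties of Max Regret

**Lemma 1.** *If $a_j>0$, then $MR(a)\ge G(a)-g_j(a_j)$. Every allocation satisfies $G(a)\le2MR(a)$.*

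*Proof.* Take a tiny amount from WM $j$ and share it among the others. Against this witness, the term of $j$ is zero and every other term is $g_i(a_i)$. This proves the first claim.

If $a$ has two positive entries, adding their inequalities gives the second claim. Otherwise either some $a_j=M$, so that $g_j(a_j)=0$, or some resource is unused and can be shared among all WMs. ∎

For example, suppose every WM has reported only $u_i(0)=0$ and $u_i(M)=1$. Then every allocation has max regret at least $n-1$. The bound of twice the largest gap, stated in [1, §4.4] for optimistic allocations, thus cannot hold for $n\ge4$.

**Lemma 2.** *Suppose $\lfloor a'_i\rfloor\ge\lfloor a_i\rfloor$ for all $i$, and $\lfloor a'(S)\rfloor\ge\lfloor a(S)\rfloor$ for all $S\subseteq F$. Then $MR_F(a')\le MR_F(a)$.*

*Proof.* We turn a witness $w'$ against $a'$ into a witness $w$ against $a$ without lowering any term. If $w'$ is integral, take $w=w'$. Otherwise let
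$$S=\{i\in F: w'_i>a'_i,\ \lfloor w'_i\rfloor=\lfloor a_i\rfloor\}.$$
Put $w_i=a_i+\xi$ on $S$ and $w_i=\lfloor w'_i\rfloor+\xi$ elsewhere. We have $a'(S)+\sum_{i\notin S}\lfloor w'_i\rfloor<M$. By hypothesis the same holds with $a(S)$, so $w$ is an allocation for small $\xi>0$.

On $S$, both terms equal $g_i(a_i)$. If $i\in F\setminus S$ and $\lfloor w'_i\rfloor=\lfloor a_i\rfloor$, the old term is at most zero and the new one at least zero. In all other cases the new term equals the term at $(\lfloor a_i\rfloor,\lfloor w'_i\rfloor+1)$, which is at least the old one by monotonicity. ∎

### 3.3 A Factor of Two

**Proposition 1.** *In the grid setting, ratio 2 is attainable in polynomial time. In the binary setting, for each fixed $\varepsilon>0$, ratio $2+\varepsilon$ is attainable in polynomial time with an NP oracle.*

It is enough to keep the correction of a single WM.

*Proof.* Since $MR$ is nonincreasing, some optimal allocation $a^*$ has an entry $a_j^*>0$. By Lemmas 2 and 1,
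$$MR_{\{j\}}(\lfloor a^*\rfloor)\le MR_{\{j\}}(a^*)\le MMR+G(a^*)-g_j(a_j^*)\le2MMR.$$
As $MR\le MR_{\{j\}}$, it suffices to minimize $MR_{\{j\}}$ over $j$ and integral allocations. Now $\Phi_{\{j\}}$ depends only on $a_j$. On the grid, we try every $j$ and $a_j$ and spend the remaining resource to maximize $L$.

In binary, consider a bin of WM $j$ with gap $g$. Within it, $\Phi_{\{j\}}$ is nonincreasing and lies in $[H-g,H]$. For each integer $0\le k\le2/\varepsilon$, find by binary search the least integer in the bin, if any, at which $\Phi_{\{j\}}\le H-k\varepsilon g/2$. Try only these values of $a_j$, together with $M$.

If $a_j^*<M$, one candidate lies in the bin of $\lfloor a_j^*\rfloor$ and is no larger than it. That candidate increases $\Phi_{\{j\}}$ by at most $\varepsilon g/2\le\varepsilon\, MMR$. ∎

## 4 Hard Instances

### 4.1 From Set Families to Utility Curves

Let $\Omega$ be a finite set and $t\ge3$. Let $\mathcal A$ be a nonempty family of $t$-element subsets of $\Omega$, and $\mathcal D$ a nonempty family of nonempty subsets. Put
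$$\mathrm{val}=\min_{A\in\mathcal A}\max_{D\in\mathcal D}|A\cap D|.$$
We will build samples whose minimax regret is about $t+\mathrm{val}$, a quantity between $t$ and $2t$.

**Definition.** An *encoding* of $(\mathcal A,\mathcal D)$ has a positive integer target $T$ and $n$ WMs: one for each element of $\Omega$, a *referee*, and possibly others. Each WM has a *menu*, a subset of $\{0,\dots,T\}$ containing 0. A selection of one entry from each menu is *exact* if it sums to $T$. Its *zero set* consists of the elements of $\Omega$ that select 0. An exact selection is a *proposal* if the referee selects 0, and a *challenge* otherwise. We require:

1. The zero sets of proposals are precisely the members of $\mathcal A$. All proposals have the same number $p$ of nonzero entries.
2. The zero sets of challenges are precisely the sets $\Omega\setminus D$ with $D\in\mathcal D$. The referee's entry $x$ determines the size $k(x)$ of the zero set.

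For a referee entry used in no challenge, put $k(x)=0$.

**Lemma 3.** *Let $s=\lceil\sqrt t\rceil$. An encoding yields an instance with $M=O(nT)$, sampled at every integer, in which*
$$|MMR-t-\mathrm{val}|\le s.$$
*From any allocation with $MR(a)<2t$ one can read off a set $A\in\mathcal A$ with $\max_D|A\cap D|\le MR(a)-t+s$. An equivalent binary instance can be written in time polynomial in the length of the encoding.*

The provisioner will have to follow a proposal and spread a small surplus over its zero set. A challenge is worth $2t$ more, but it leaves the adversary almost nothing with which to outbid that surplus.

*Proof.* Let $\sigma=p+s-1$ and $M=3nT+\sigma+1$. Note that $\sigma+1\le2n$. On the integers, each curve starts at 0 and is constant apart from these jumps:

- Each $e\in\Omega$ rises to 1 at the point 1.
- For each nonzero menu entry $x$, a WM other than the referee rises to $5nx$ at the point $3nx+1$.
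- For each nonzero menu entry $x$, the referee rises to $5nx+2t-k(x)$ at the point $3nx+\sigma+1$.

We call the points in the last two items the *positions* of the entries. Entry 0 has position 0. Keeping only the samples at $0$, $M$ and the two ends of each jump leaves the feasible functions unchanged, and gives the binary instance. Write $V_0=5nT$.

*Lower bound.* Given $a$, let $x_i$ be the largest entry whose position is at most $a_i$. Since $M<3n(T+1)$, we have $\sum_i x_i\le T$. If the inequality is strict, then
$$L(a)\le V_0-5n+|\Omega|+2t\le V_0-2t.$$
A proposal placed at its positions is an allocation of value $V_0$, so in this case $MR(a)\ge2t$.

Suppose instead that $x$ is exact. A challenge has at least two nonzero entries, so its positions total more than $M$. Hence $x$ is a proposal, with some zero set $A$. Its positions total $M-s$. It follows that every WM outside $A$ has gap zero, and that at most $s$ members of $A$ receive a whole unit.

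Given $D\in\mathcal D$, take a challenge $x'$ with zero set $\Omega\setminus D$. Let $w_i=3nx'_i+1/n$, with $\sigma$ added for the referee. Then $\sum_iw_i=M$ and $\sum_i h_i(w_i)=V_0+2t$.

For $e\in A$, the quantity $\ell_e(a_e)+c_e(a_e,w_e)$ is at most 1. It is zero if $e\in D$ and $a_e<1$. Therefore
$$MR(a)\ge2t-|A\setminus D|-s=t+|A\cap D|-s.$$

*Upper bound.* For $A\in\mathcal A$, let $a^A$ place a proposal with zero set $A$ at its positions and give $s/t<1$ to each member of $A$. Then $L(a^A)=V_0$.

Given a witness $w$, let $x'_i$ be the largest entry whose position is at most $\lceil w_i\rceil$. Again $\sum_i x'_i\le T$. If $x'$ is inexact or is a proposal, then $\sum_i h_i(w_i)\le V_0+t$, and the regret is at most $t$.

If $x'$ is a challenge with zero set $\Omega\setminus D$, the WMs with nonzero entries use more than $M-1$ units. Thus fewer than $t/s\le s$ members of $A\setminus D$ receive more than $s/t$. Every other member of $A\setminus D$ has $h_e-c_e=0$. The regret is therefore at most
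$$2t-|A\setminus D|+s=t+|A\cap D|+s.\tag{2}$$
Choosing the best $A$ completes the proof. ∎

The total $M$ can be padded to any larger integer. Shift the referee's curve to the right by the padding, and precede it by a jump of height $10n^2T$. An allocation that misses this jump has max regret above $2t$, and a witness that misses it has negative regret against $a^A$. A witness ending inside the jump saves less than one unit, which does not affect the proof. Taking $M$ to be a power of two gives exactly the sample points of the halving procedure in [1].

### 4.2 The Limits of a MIP Solver

**Proposition 2.** *Fix $0<\varepsilon<1$. In the binary setting, given a number $R$, it is $\Sigma_2^p$-hard to distinguish $MMR\le R$ from $MMR>(2-\varepsilon)R$. Hence no polynomial-time algorithm with an NP oracle has ratio $2-\varepsilon$, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

*Proof.* Consider a sentence $\exists y\in\{0,1\}^r\,\forall z\ \chi(y,z)$. For a small constant $\delta>0$, choose a prime $t=O_\delta(r)$ with $r,s\le\delta t$. Let $\Omega=\mathbb F_t^2$, and let $C_y$ be the graph of the polynomial with coefficient vector $y$. Distinct graphs share fewer than $r$ points.

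Let $\mathcal A$ consist of all the $C_y$. Let $\mathcal D$ consist of one vertical line, together with those $C_y$ for which $\chi(y,z)$ fails for some $z$. If the sentence is true, then $\mathrm{val}\le r$. If it is false, then $\mathrm{val}=t$.

To encode these families, build a circuit whose inputs are $y$, $z$, a mode bit, and one bit for each element of $\Omega$. In mode 0, it accepts when the elements with bit 0 form $C_y$. In mode 1, it accepts when the elements with bit 1 either form the vertical line, or form $C_y$ with $\chi(y,z)$ false.

The standard reduction to one-in-three satisfiability expresses acceptance, using auxiliary variables, by equations in which three distinct literals sum to 1. Add $v+\bar v=1$ for every variable. Make each literal a WM whose menu contains 0 and its column of coefficients, read in base 4. Let $T$ have all digits equal to 1.

There are no carries, so the exact selections are the solutions of the equations. Exactly half of their entries are nonzero. Take the positive literal of the mode bit as referee, and those of the element bits as $\Omega$. This is an encoding, in which every challenge has a zero set of size $t^2-t$.

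By Lemma 3, $MMR\le(1+2\delta)t$ if the sentence is true, and $MMR\ge(2-\delta)t$ otherwise. The last assertion follows because the oracle lets us evaluate the max regret of the returned allocation. ∎

Constraint generation bounds $MMR$ from below by minimizing regret against a finite list of witnesses. For this method the barrier is unconditional.

**Proposition 3.** *For each $\varepsilon>0$ there are $c>0$ and instances with arbitrarily large $n$, and at most five samples per WM, with the following property. For every list of at most $e^{cn}$ witnesses, some allocation has regret at most $(\frac12+\varepsilon)MMR$ against the whole list.*

*Proof.* Let $|\Omega|=qt$ for a large constant $q$, and let both families consist of all $t$-element subsets. Give each element the menu $\{0,1\}$ and the referee the menu $\{0,(q-2)t\}$, with $T=(q-1)t$. This is an encoding with $n=qt+1$ and $\mathrm{val}=t$, so $MMR\ge2t-s$.

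The set $D$ in (2) depends only on the witness. For uniformly random $A$, Hoeffding's inequality gives $\Pr[|A\cap D|\ge2t/q]\le e^{-2t/q^2}$. So if the list has fewer than $e^{2t/q^2}$ members, some $a^A$ has regret at most $t+2t/q+s$ against all of them. ∎

### 4.3 Complete Tables on a Grid

ETH implies that 3SAT formulas of size $\nu$ cannot be decided in time $2^{o(\nu)}$ [15]. Randomized ETH gives the same conclusion for bounded-error algorithms.

**Proposition 4.** *Fix $0<\varepsilon,\gamma<1$. Under ETH, no algorithm in the grid setting has ratio $2-\varepsilon$ and running time $N^{(\log N)^{1-\gamma}}$, even if every WM is sampled at every integer. Under randomized ETH the same holds for randomized algorithms.*

We use the following theorem of Moshkovitz and Raz [16], as stated in [17, Theorem 10]. A *label cover* instance is a bipartite graph $(U,V,E)$ with an alphabet $\Sigma$ and maps $\pi_{uv}:\Sigma\to\Sigma$. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every constant $\delta>0$, a formula of size $\nu$ reduces in polynomial time to a biregular instance with $\nu^{1+o(1)}$ edges and a constant alphabet. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a $\delta$ fraction can.

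*Proof.* Fix a large integer $q$ and take $\delta=1/(2q^2)$. Let $m=|E|$ and $t=\lceil\sqrt m\rceil$. If either side has at most $m^{0.9}$ vertices, enumerating its labelings decides the formula in time $2^{o(\nu)}$. We may therefore assume that all degrees are below $m^{0.1}$.

Each vertex of $U$ then shares a neighbor with fewer than $t$ others. A graph of maximum degree below $t$ has a proper $t$-coloring whose class sizes differ by at most one, and it can be found in polynomial time [18]. So we can split $U$ into $t$ classes of such sizes, with no two vertices of a class sharing a neighbor.

*The families.* Let $\Omega_j$ be the set of labelings of class $j$, and let $\Omega$ be their disjoint union. Let $\mathcal A$ consist of the sets with one element from each $\Omega_j$. These correspond to the labelings of $U$.

A *dispute* consists of a vertex $v\in V$, distinct neighbors $u_1,\dots,u_q$, and distinct labels $\lambda_1,\dots,\lambda_q$. It *covers* a labeling of the class of $u_i$ if $\pi_{u_iv}$ sends the label of $u_i$ to $\lambda_i$. For each collection of disputes touching pairwise disjoint sets of classes, put the set of covered elements in $\mathcal D$ if it is nonempty. Add one singleton so that $\mathcal D$ is nonempty. Both $\Omega$ and $\mathcal D$ can be listed in time $2^{O(\sqrt m\log m)}$.

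If $A$ comes from a labeling that satisfies every edge, each dispute covers at most one member of $A$. Thus $\mathrm{val}\le t/q$ for satisfiable formulas.

Now suppose the formula is unsatisfiable, and fix $A\in\mathcal A$. Choose a maximal collection of disputes on disjoint classes, each covering $q$ members of $A$. Suppose more than $t/q$ classes are untouched. Each class has at least $|U|/(2t)$ vertices, so the untouched classes meet more than $m/(2q)$ edges.

By maximality, each $v$ receives fewer than $q$ distinct projected labels along these edges. Giving $v$ the most frequent one satisfies more than $m/(2q^2)$ edges, a contradiction. Thus $\mathrm{val}\ge(1-1/q)t$.

*The encoding.* List $\mathcal D$ as $D_1,\dots,D_J$. We read five-dimensional vectors as integers in a base exceeding $|\Omega|(2^t+J^2)$, with the first coordinate most significant. The menu of $e\in\Omega_j$ consists of
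$$0,\qquad(1,2^j,0,0,0),\qquad\text{and }(0,0,1,z,z^2)\text{ for each }z\text{ with }e\in D_z.$$
Sums over $\Omega$ involve no carries. The target is
$$T=\sum_{j=1}^t(|\Omega_j|-1)\,(1,2^j,0,0,0).$$
The referee's menu consists of 0 and the distinct positive integers $T-|D_z|\,(0,0,1,z,z^2)$ for $z=1,\dots,J$.

In a proposal, no entry of the third kind occurs. Exactly $t$ elements select 0, and their weights $2^j$ sum to $\sum_{j=1}^t2^j$. A number with $t$ binary ones is not a sum of fewer than $t$ powers of two, so these weights are distinct. The zero set therefore belongs to $\mathcal A$.

In a challenge with referee index $z$, no entry of the second kind occurs. Exactly $|D_z|$ elements select an entry of the third kind, with indices $z_e$, say. The last three coordinates give $\sum_e(z_e-z)^2=0$. These elements are therefore exactly the members of $D_z$. Conversely, every required zero set arises in one of these two ways.

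*The conclusion.* Lemma 3 gives a complete table with $N=2^{O(\sqrt m\log m)}$. For a satisfiable formula and large $q$ and $t$, an algorithm of ratio $2-\varepsilon$ returns an allocation with
$$MR(a)\le(2-\varepsilon)(t+t/q+s)<2t-t/q-s.$$
From it we read off a set $A$ with $\max_D|A\cap D|<(1-1/q)t$, which we can check against the list. No such set exists for an unsatisfiable formula. The total time is $2^{O((\sqrt m\log m)^{2-\gamma})}=2^{o(\nu)}$. ∎

## 5 Approximation Schemes

We first show that the exponent in Proposition 4 is the right one.

**Proposition 5.** *For each fixed $\varepsilon>0$, a randomized algorithm in the grid setting attains ratio $1+\varepsilon$ with probability at least $2/3$, in time $N^{O_\varepsilon(\log N)}$.*

The proof occupies Sections 5.1–5.3. We assume that $1/\varepsilon\ge4$ is an integer and obtain ratio $1+O(\varepsilon)$.

### 5.1 Discretizing the Surplus

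**Lemma 4.** *There are a positive integer $K=O_\varepsilon(n)$ and an allocation $b$ such that $Kb$ is integral and $MR(b)\le(1+4\varepsilon)MMR$.*

*Proof.* Let $a$ be optimal, with fractional parts $f_i$, gaps $g_i=g_i(a_i)$, and $G=G(a)$. Call $i$ *heavy* if $g_i>\varepsilon G$, and *light* otherwise. At most $1/\varepsilon$ WMs are heavy. Obtain $a'$ by subtracting $\varepsilon f_i$ from every light coordinate. We claim that
$$MR(a')\le MR(a)+2\varepsilon G\le(1+4\varepsilon)MMR.$$

The second inequality is Lemma 1. For the first, take a witness $w'$ against $a'$, and let $S=\{i:a'_i<w'_i\le a_i\}$. Outside $S$, the terms against $a$ and $a'$ agree, so we may assume that $S$ is nonempty. Sort it by increasing $g_i/f_i$, and let $S_0$ be the shortest prefix with $f(S_0)>\varepsilon f(S)$. Then $g(S_0)\le\varepsilon g(S)+\varepsilon G\le2\varepsilon G$.

Change the witness to $\lfloor a_i\rfloor$ on $S_0$, and to slightly more than $a_i$ on $S\setminus S_0$. It now uses less than $a'(S)$ on $S$, so it remains an allocation. Its regret against $a$ is that of $w'$ against $a'$, less $g(S_0)$. This proves the claim.

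Let $K_0=n/\varepsilon$, and let $\lambda_0$ be the sum of the light $f_i$ divided by $K_0$. Round each light $(1-\varepsilon)f_i$ up to a multiple $k_i\lambda_0$, taking $k_i=0$ if $\lambda_0=0$. This adds at most $n\lambda_0$, which is the amount we subtracted. The result is an allocation, and $\sum_i k_i\le K_0$.

Consider the vectors $b\ge0$ with arbitrary heavy coordinates and with light coordinates $\lfloor a_i\rfloor+k_i\lambda$, where $0\le\lambda\le1$. Impose $b([n])\le M$ and $b(S)\ge\lfloor a'(S)\rfloor$ for every $S$. By the preceding paragraph, these constraints define a nonempty polytope in at most $1/\varepsilon+1$ variables.

The constraints are integral. The coefficients of $\lambda$ are at most $K_0$, and all other coefficients are at most 1. By Cramer's rule, a vertex has a common denominator $K\le(1/\varepsilon+1)!\,K_0$. Lemma 2 gives $MR(b)\le MR(a')$. ∎

We try every possible $K$ and multiply all resource levels by $nK$. The total becomes $B=nKM$. From now on the provisioner uses multiples of $n$ and witnesses use integers. By Section 3.1, this restriction on witnesses does not change max regret.

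Next we run the algorithm of Proposition 1. If its allocation has max regret zero, we are done. Otherwise we scale utilities so that this regret is $1/4$. Then $MMR\ge1/8$, $MR(b)\le1/2$ and $G(b)\le1$. It remains to find an allocation with max regret at most $MR(b)+O(\varepsilon)$.

### 5.2 Turning Witnesses into Linear Tests

Let $\eta=\varepsilon^2$, and let $I$ be the set of pairs $(i,x)$ of a WM and a resource level. The *profile* $\rho_a\in\mathbb R^I$ of an allocation is given by
$$\rho_a(i,x)=g_i(x)\mathbf 1[a_i=x].$$
For a distribution $\mu$ over allocations, put $\rho_\mu=\mathbb E_\mu\rho_a$.

**Definition.** A distribution $\mu$ over allocations with $G(a)\le3$ is *diffuse* if every function $Z$ of $a$ with at most $B+1$ values satisfies
$$\mathbb E_Z\|\rho_{\mu\mid Z}-\rho_\mu\|_1\le\eta.$$

Although $\Phi$ is a maximum over exponentially many witnesses, polynomially many linear tests detect any allocation for which $\Phi$ is well below its average under a diffuse distribution.

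**Lemma 5.** *Given an explicitly listed diffuse $\mu$ and $\delta>0$, a randomized procedure outputs a list of vectors in $[0,1]^I$ with the following property. For each allocation $b$ with $G(b)\le1$ and $\Phi(b)<\mathbb E_\mu\Phi-8\varepsilon$, with probability at least $1-\delta$ some listed $\psi$ satisfies*
$$\langle\psi,\rho_b-\rho_\mu\rangle\ge4\eta.$$
*The length of the list is polynomial in $N$ and $\log(1/\delta)$. The time is polynomial in these and in the size of $\mu$.*

The idea is to build a witness one WM at a time, in random order, remembering only how much resource remains. By diffuseness, this number reveals little about the next WM.

*Proof.* For every $a$ in the support of $\mu$, fix a witness $w(a)$ attaining $\Phi(a)$. For $R\subseteq[n]$, let $Z_R=\sum_{i\in R}w_i(a)$. A *state* is a pair $(R,z)$ with $\Pr_\mu[Z_R=z]>0$. Write $\rho_{R,z}$ for the profile of $\mu$ conditioned on this event. Define a toll
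$$\theta(R,z)=\begin{cases}\|\rho_{R,z}-\rho_\mu\|_1/|R|&\text{if }|R|>\varepsilon n,\\0&\text{otherwise.}\end{cases}$$

*A Markov chain.* In state $(R,z)$, choose $i\in R$ uniformly, and draw a fresh $a$ from $\mu$ conditioned on $Z_R=z$. Collect the reward
$$h_i(w_i(a))-c_i(a_i,w_i(a))-\theta(R,z),$$
and move to $(R\setminus\{i\},z-w_i(a))$. The chain stops at $(\emptyset,0)$. Let $V(R,z)$ be its expected total reward from $(R,z)$.

Start the chain at $([n],Z_{[n]})$, with $a$ drawn from $\mu$. By induction, conditional on the WMs chosen so far, $z$ has the law of $Z_R$. Each fresh draw therefore has law $\mu$, and the rewards before tolls have expected sum $\mathbb E_\mu\Phi$. By diffuseness, each expected toll is at most $\eta/(\varepsilon n)$. Hence
$$\mathbb E\,V([n],Z_{[n]})\ge\mathbb E_\mu\Phi-\varepsilon.\tag{3}$$

*The tests.* For a state $(R,z)$ and $i\in R$, define
$$Q_i(x)=\max_y\big[h_i(y)-c_i(x,y)+V(R\setminus\{i\},z-y)\big],$$
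where $y\ge0$ ranges over the levels that lead to a state. Let $Q_i^0$ be the same maximum without $c_i$. Since $0\le c_i(x,y)\le g_i(x)$, we can write
$$Q_i^0-Q_i(x)=g_i(x)\,\psi_{R,z}(i,x),\qquad 0\le\psi_{R,z}(i,x)\le1.$$
Set $\psi_{R,z}(i,x)=0$ when $i\notin R$ or $g_i(x)=0$.

The chain's move is one candidate in the maximum defining $Q_i(a_i)$. Consequently,
$$V(R,z)-\frac1{|R|}\sum_{i\in R}Q_i(b_i)\le\frac{\langle\psi_{R,z},\rho_b-\rho_{R,z}\rangle}{|R|}-\theta(R,z).\tag{4}$$
Put
$$\Delta(R)=\max\big\{0,\ \max_z\langle\psi_{R,z},\rho_b-\rho_\mu\rangle\big\}\in[0,1].$$
If $|R|>\varepsilon n$, the toll makes the right side of (4) at most $\Delta(R)/(\varepsilon n)$. If $|R|\le\varepsilon n$, the right side is at most $\sum_{i\in R}g_i(b_i)/|R|$. This last quantity averages to at most $1/n$ over the sets of any given size.

*A witness against $b$.* Begin in the same random initial state and visit the WMs in uniformly random order. This time, give WM $i$ a level attaining $Q_i(b_i)$. The levels total at most $B$, so they form a witness.

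The bounds on (4) do not depend on $z$, and at each step $R$ is uniform among the sets of its size. Summing (4) along the process and using (3) gives
$$\Phi(b)\ge\mathbb E_\mu\Phi-2\varepsilon-\mathbb E\Delta(R)/\varepsilon.$$
Here $|R|$ is uniform in $[n]$, and $R$ is uniform given its size. The hypothesis on $b$ implies $\mathbb E\Delta(R)>6\eta$, and so $\Pr[\Delta(R)\ge5\eta]\ge\eta$.

Sample $\lceil\eta^{-1}\ln(2/\delta)\rceil$ such sets, and list $\psi_{R,z}$ for every state on each of them. With probability at least $1-\delta/2$, some listed vector has inner product at least $5\eta$ with $\rho_b-\rho_\mu$.

*Computing the tests.* It suffices to estimate the required values of $V$ within $\eta/(4n)$. Tests computed from these estimates still lie in $[0,1]^I$, and their inner products with $\rho_b-\rho_\mu$ change by at most $\eta$. We obtain the estimates by simulating the chain. Utilities may be very large, so we must bound the range of the total reward.

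Let $H(R,z)$ be the maximum of $\sum_{i\in R}h_i(y_i)$ over nonnegative integer levels summing to $z$. For any $a$ drawn in state $(R,z)$, optimality of $w(a)$ and $G(a)\le3$ give $\sum_{i\in R}h_i(w_i(a))\ge H(R,z)-3$. Hence
$$0\le H(R,z)-h_i(w_i(a))-H(R\setminus\{i\},z-w_i(a))\le3.$$
Each correction is at most 3 and each toll at most 6. By telescoping, the total reward lies in $[H(R,z)-12n,\,H(R,z)]$. By Hoeffding's inequality, polynomially many simulations make all the estimates accurate with probability at least $1-\delta/2$. ∎

### 5.3 Searching for the Profile

*Proof of Proposition 5.* Let $b$ be the allocation from Section 5.1. We make several guesses about $b$ and try all possibilities.

*Obtaining diffuse distributions.* Let $d=\lceil8\ln(B+1)/\eta^2\rceil$. Lay the gaps $g_i(b_i)$ end to end as half-open intervals in $[0,1)$. Call a WM a *pivot* if its interval contains one of $1/d,\dots,(d-1)/d$. There are fewer than $d$ pivots. The other WMs form at most $d$ consecutive *runs*, each with total gap at most $1/d$.

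Guess the pivots, their levels in $b$, and the total that $b$ gives to each run. Also guess a number $L_0\in[L(b)-\varepsilon,L(b)]$, using the fact that $L(b)\in[H-2,H]$. There are $N^{O_\varepsilon(\log N)}$ guesses. We discard those that spend more than $B$ or whose pivots have total gap above 1.

An allocation is *admissible* if it has the guessed pivot levels and run totals, and if each run satisfies $\sum_{i\in\text{run}}\lceil nd\,g_i(a_i)\rceil\le2n$. Under the correct guess, $b$ is admissible. Every admissible allocation has gap at most $2/d$ in each run, and so has $G(a)\le3$.

Suppose $\mu$ is a distribution over admissible allocations whose restrictions $\alpha_j$ to the runs are independent. For any $Z$ with at most $B+1$ values, the mutual informations satisfy $\sum_j\mathrm I(\alpha_j;Z)\le\ln(B+1)$. Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E_Z\|\rho_{\mu\mid Z}-\rho_\mu\|_1\le\frac2d\sum_j\sqrt{2\,\mathrm I(\alpha_j;Z)}\le\sqrt{\frac{8\ln(B+1)}d}\le\eta.$$
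Thus $\mu$ is diffuse.

Let $\mathcal P$ be the set of profiles of distributions over admissible allocations with $\mathbb E L\ge L_0$. It contains $\rho_b$. The admissible choices for a run are the paths in a layered graph of polynomial size, whose nodes record the resource and rounded gap used so far. Both the profile and $\mathbb EL$ are linear in the corresponding unit flows. So $\mathcal P$ is described by a linear program of polynomial size, and we discard any guess for which it is empty.

Given a point of $\mathcal P$, we decompose each run's flow into polynomially many paths and take the product over runs. This yields a diffuse distribution with that profile, with $\mathbb EL\ge L_0$, and with support of size $N^{O_\varepsilon(\log N)}$.

*One round.* We maintain a probability vector $p$ on $I\cup\{*\}$, initially uniform. Extend $\rho_b$ to a probability vector by putting $1-G(b)$ on $*$. All tests are zero on $*$. Compute the $\ell_1$ distance, over $I$, from $p$ to $\mathcal P$.

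If the distance exceeds $2\eta$, linear programming duality gives a test $\psi\in[-1,1]^I$ with $\langle\psi,\rho-p\rangle\ge2\eta$ for every $\rho\in\mathcal P$, including $\rho_b$.

Otherwise, form a distribution $\mu$ as above with $\rho_\mu$ within $2\eta$ of $p$. Evaluate $MR$ on its whole support, and run the procedure of Lemma 5. If $\mathbb E_\mu\Phi\le\Phi(b)+8\varepsilon$, then $\mathbb E_\mu MR\le MR(b)+9\varepsilon$. We have then evaluated a good allocation, and we call the round *successful*. If not, then with probability at least $1-\delta$ some listed test has $\langle\psi,\rho_b-p\rangle\ge2\eta$.

In either case, round the tests toward zero to multiples of $\eta/2$, which keeps the numbers short. A test with margin $2\eta$ retains margin $\eta$. Branch over the tests. In each branch, multiply $p$ coordinatewise by $1+\eta\psi/2$ and normalize.

*The number of rounds.* For $|x|\le1/2$ we have $x-x^2\le\ln(1+x)\le x$. A test with margin $\eta$ therefore lowers the relative entropy $\mathrm{KL}(\rho_b\|p)$ by at least
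$$\frac\eta2\langle\psi,\rho_b-p\rangle-\frac{\eta^2}4\ge\frac{\eta^2}4.$$
This entropy is nonnegative and is initially at most $\ln(|I|+1)$. Search to depth $r=\lfloor4\ln(|I|+1)/\eta^2\rfloor+1$, with $\delta=1/(3r)$. With probability at least $2/3$, some branch under the correct guess contains a successful round.

We return the best allocation evaluated. The branching is polynomial, the depth is $O_\varepsilon(\log N)$, and each round takes time $N^{O_\varepsilon(\log N)}$. ∎

### 5.4 Few Managers and Many Samples

With $k$ samples per WM, the enumeration in [1] ranges over up to $k^n$ combinations. Proposition 2 indicates that superpolynomial effort is unavoidable. With an oracle, however, the base of the exponential need not depend on $k$.

**Proposition 6.** *In the binary setting with an NP oracle, for each fixed $\varepsilon>0$, ratio $1+\varepsilon$ is attainable in time $2^{O_\varepsilon(n)}$ times a polynomial in the input length.*

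A correction matters only when a witness shares the provisioner's bin, so witnesses reveal the bins worth guessing.

*Proof.* Let $a^*$ be optimal. Using Proposition 1, we may assume that $G(a^*)\le1$ and $MMR\ge1/6$. Suppose we know the bins $[\tau_i,\tau'_i)$ of $a_i^*$ for $i$ in a set $F$, initially empty.

For $S\subseteq F$ and a number $v$, consider the following knapsack problem. Each $i\in S$ contributes $u_i(\tau'_i)$. Each $i\notin S$ chooses a level $w_i$ and contributes $h_i(w_i)$, less the bin's gap if $i\in F$ and $\tau_i<w_i<\tau'_i$. Let $m(S,v)$ be the infimum of $\sum_{i\notin S}w_i$ subject to a total contribution of at least $v$. The oracle finds it, together with a sample point or open bin for each WM outside $S$. When $S$ is empty, we ask instead for a solution within the budget $M$.

For $a$ with the known bins, $\Phi_F(a)\ge v$ holds exactly when either the problem with empty $S$ has a solution, or
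$$a(S)+m(S,v)<M\quad\text{for some nonempty }S\subseteq F.$$
For one direction, take $S=\{i\in F:a_i<w_i<\tau'_i\}$ for a maximizing witness $w$. For the other, extend the computed solution by giving each $i\in S$ slightly more than $a_i$.

Guess $v$ with $v\le\Phi_F(a^*)<v+\varepsilon$, among $O(1/\varepsilon)$ possibilities. Minimize $a(F)$ subject to $\tau_i\le a_i\le\tau'_i$ for $i\in F$, and to $a(S)+m(S,v+\varepsilon)\ge M$ for all nonempty $S\subseteq F$. These constraints are satisfied by $a^*$. Spend the remaining resource to maximize $L$ outside $F$.

By the equivalence, the result has max regret at most $v+\varepsilon-L(a^*)$. This remains true if some $a_i=\tau'_i$, since that WM's gap is then gained against every witness. So if $\Phi_F(a^*)\le\Phi(a^*)+2\varepsilon$, the result has max regret at most $MMR+3\varepsilon$.

Otherwise, guess a set $S$ that certifies $\Phi_F(a^*)\ge v$. The corresponding witness has value at least $v>\Phi(a^*)+\varepsilon$ when only the corrections in $F$ are counted. Its corrections outside $F$ must therefore total more than $\varepsilon$. Each WM with a positive correction has $a_i^*$ in the same bin as the witness, and we have computed that bin. Guess these WMs and add them to $F$.

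The total gap in $F$ grows by more than $\varepsilon$ each time, so there are $O(1/\varepsilon)$ rounds. Each has $O(4^n/\varepsilon)$ branches. We return the best allocation found, which has ratio $1+O(\varepsilon)$. ∎

## 6 Concluding Remarks

For one resource and under standard complexity assumptions, 2 is the best constant ratio that polynomial effort can guarantee or approach for minimax-regret provisioning. On a grid, every fixed ratio strictly between 1 and 2 takes quasi-polynomial time, and our upper and lower bounds agree on the power of the logarithm.

The factor-2 algorithm uses only ordinary knapsack computations. The scheme of Proposition 5 has large constants, and its purpose is to locate the limit; we have not tested either experimentally. It remains open whether that scheme can be derandomized with the same running time, and whether time $N^{o(\log N)}$ can be excluded. Several resource types are a natural next step. The lower bounds carry over, but Lemmas 1 and 4 use the linear order of resource levels.
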